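# Composing Facts, One Hop at a Time: A Locality Theorem for Budgeted Training on Sparse Knowledge Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-theoretic accounts of hallucination bound what a finished model must store. We study what training can reach when the budget applies to the whole sequence of checkpoints. Consider any bounded-degree knowledge graph with uniformly random entity names, presented in a bounded number of batches chosen independently of the names. We prove that every randomized learner with a bounded budget per entity is local. Outside a small set of entities, its probability of accepting a claim with a bounded causal past is determined, up to a small error, by the shape of that past. Conversely, message passing realizes every such dependence. The graph may contain short cycles and facts implied by other facts.

For random-order streams of bounded duration and learners with bounded storage per entity, we determine the exact recall attainable as the false-positive rate on randomly corrupted claims vanishes. On a ring of atomic facts, it is $2^{k-1}/k!$ for $k$-hop claims after one shuffled epoch. We also exhibit a world in which a mixture of atomic and composite facts succeeds while either kind alone fails. Finally, budgeting the information in each checkpoint separately does not force locality: two epochs then reproduce any batch learner whose output fits the budget.

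## 1 Introduction

A model can recognize a fact without storing it verbatim. For sparse random facts, about $\log(1/\beta)$ nats per fact are necessary and sufficient for perfect recall at false-positive rate $\beta$ (Guo and Li, 2026). Xu et al. (2026) extend this viewpoint to worlds with rules. They split the model–data information $I(W;S)$ into rule learning, atomic-fact memory and excess memorization, and derive a joint lower bound. They leave open whether such bounds are attainable and how they relate to training dynamics.

A budget on the final model cannot see the order of training. A learner that holds the entire training set can derive its consequences first and compress afterwards. A learner that must stay small throughout has already compressed the early facts when the later ones arrive. *Which consequences of its training data can such a learner recognize without hallucinating?*

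One strategy is message passing. Every entity keeps a short record, and entities exchange records when they occur in the same fact. Information then moves only along paths that respect the order of training. A general learner could instead mix all facts through shared parameters or global codes. We prove that, on bounded-degree graphs with random names, these freedoms give essentially no advantage on claims whose causal past is bounded.

The main difficulty comes from the rules. Composite facts are functions of atomic facts, so different batches carry overlapping information. The independence behind the usual rectangle arguments for streaming lower bounds is then lost. We handle this through a new multiparty lower bound in which each player sees all inputs but one.

We make the following contributions.

- **A locality theorem.** For bounded-degree graphs, random names and a fixed curriculum of $T$ batches, a trajectory budget of $c(\log n)^{1/(T-1)}$ nats per entity forces local behavior. This holds for claims with bounded pasts, outside a small exceptional set (Theorem 3.1). A constant budget realizes every local behavior (Proposition 3.2).
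- **Exact recall.** For random-order streams of bounded duration and bounded storage per entity, the best recall at vanishing hallucination rate is the probability that the two entities of a claim have a common causal ancestor (Theorem 4.1). This gives explicit learning curves and a provable benefit of data mixing (Corollaries 4.2 and 4.3).
- **The role of the budget.** If only the information in each individual checkpoint is bounded, two epochs reproduce any batch learner whose output fits the budget (Theorem 4.4).

**Other Related Literature.** Bounds on factual capacity (Guo and Li, 2026; Wang et al., 2026) and on multi-hop capacity in transformers (Ravfogel et al., 2026) concern the finished model. Graph streaming lower bounds treat particular problems on specially constructed inputs (Guruswami and Onak, 2013; Assadi et al., 2020; Assadi and N, 2021). We are not aware of a published characterization of randomized linear-memory learners on arbitrary bounded-degree graphs. Appendix A credits the techniques that we build on.

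## 2 Preliminaries

**Notations.** Logarithms are natural, and $[m]=\{1,\dots,m\}$. We write KL for relative entropy, TV for total variation distance, and $\operatorname{avg}$ for a uniform average.

**Knowledge graph.** Let $V$ be a set of $n$ entities and $\mathcal R$ a finite set of relations. A knowledge graph $\mathcal K$ is a set of facts $(u,r,v)$ with $u\ne v$, in which each entity occurs at most $\Delta$ times. It may contain both atomic facts and composite facts derived by rules. Distances and components ignore the direction of facts.

A uniformly random bijection $\sigma:V\to[n]$ gives the entities their names. The learner may know $\mathcal K$, the rules and the curriculum. Only $\sigma$ is unknown.

**Curriculum and learner.** A curriculum is a sequence $E_1,\dots,E_T$ of multisets of facts, fixed before $\sigma$ is drawn. In round $t$ the learner receives the unordered batch $S_t=\sigma(E_t)$ of named facts. Write $S=(S_1,\dots,S_T)$.

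The learner starts with a seed $W_0$ independent of $\sigma$. It draws checkpoint $W_t$ from an arbitrary kernel given $(W_0,\dots,W_{t-1},S_t)$. It then accepts or rejects named claims as a function of $(W_0,\dots,W_T)$, for example by thresholding a score. The learner has **budget $R$** if

$$I(W_1,\dots,W_T;S\mid W_0)\le Rn .$$

For $T=1$ this is a budget of the kind used by Xu et al. (2026). If each checkpoint takes at most $e^{R'n}$ values, the learner has budget $TR'$. Computation and memory within a round are unrestricted.

Let $\operatorname{acc}(u,r,v)$ be the probability, over the names and the learner's randomness, that $(\sigma(u),r,\sigma(v))$ is accepted.

**Causal pasts and views.** For $X\subseteq V$, set $P_{T+1}(X)=X$. Going backward, let $P_t(X)$ be the union of the components of $(V,E_t)$ that meet $P_{t+1}(X)$. We call $P_1(X)$ the *past* of $X$.

The *view* of an ordered pair $(u,v)$ records, for each $t$, the facts of $E_t$ inside $P_t(\{u,v\})$. It keeps their time stamps, relations and multiplicities, and marks the head $u$ and the tail $v$. Views are taken up to isomorphism, so they contain no names.

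The *size* of a view is its number of fact occurrences. A view of size at most $L$ has at most $L+2$ entities, all within distance $L$ of $\{u,v\}$. The number of such views is bounded in terms of $T$, $L$ and $|\mathcal R|$.

## 3 Locality of Budgeted Training

### 3.1 The Locality Theorem

**Theorem 3.1 (Locality).** Fix $T\ge2$, $L$, $\Delta$, $|\mathcal R|$ and $\varepsilon\in(0,1)$. There are $c>0$ and $n_0$ such that the following holds for $n\ge n_0$. For every knowledge graph, every curriculum and every learner with budget

$$R\le c(\log n)^{1/(T-1)},$$

there are a set $V_0$ of at most $\varepsilon n$ entities and a $[0,1]$-valued function $\psi$ such that

$$\bigl|\operatorname{acc}(u,r,v)-\psi(r,\operatorname{view}(u,v))\bigr|\le\varepsilon$$

for all $r\in\mathcal R$ and all distinct $u,v\notin V_0$ whose view has size at most $L$.

The theorem applies to true and false claims alike. Among the claims it covers, a fact and a non-fact with the same relation and view are accepted almost equally often, even if the fact follows logically from the training data.

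**Proposition 3.2 (Converse).** Fix $T$, $L$, $|\mathcal R|$ and $\varepsilon$. There is a constant $R_0$ such that every $[0,1]$-valued function $\psi$ is realized within error $\varepsilon$, on all pairs whose view has size at most $L$, by a message-passing learner with budget $R_0$.

The two results characterize budgeted learning on these claims. Up to the stated errors, raising the budget from $R_0$ to $c(\log n)^{1/(T-1)}$ makes no new behavior possible.

**Remark 3.1 (Order matters).** Take $n/4$ disjoint chains $x\to y\to y'\to z$, and ask whether a given $x$ and $z$ belong to the same chain. Suppose that the middle links are taught first and the outer links second. A hash of $y$ can be copied to $y'$ and then to $x$ and $z$. This gives perfect recall with $O(\log(1/\beta))$ nats per entity.

Now teach the outer links first, and fine-tune on the middle links for as long as desired. All pairs $(x,z)$ have the same view. Theorem 3.1 shows that any fixed advantage over guessing requires $R=\Omega(\log n)$. Since $O(\log n)$ nats per entity suffice to store every fact, the range of $R$ is optimal up to a constant when $T=2$.

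### 3.2 A Switching Lemma

Let $m$ be even. A *half-matching* is a set $w\subseteq[m]^2$ of $m/2$ pairs with distinct first coordinates and distinct second coordinates. A *test* is a set $A\subseteq[m]^2$. Its advantage is

$$\operatorname{adv}(A,w)=\frac{|A\cap w|}{m/2}-\frac{|A|}{m^2},$$

that is, its recall on $w$ minus its acceptance rate on random pairs. A pair $G=(f,g)$ of permutations of $[m]$ acts by $Gw=\{(f(y),g(y')):(y,y')\in w\}$.

**Lemma 3.3 (Switching).** For $T\ge2$ and $\varepsilon\in(0,1)$ there is $c>0$ with the following property. Let $G_1,\dots,G_T$ be independent uniform permutation pairs, and let $W_0$ be independent of them. For $t=1,\dots,T$, draw $W_t$ from a kernel that sees $W_0,\dots,W_{t-1}$ and every pair except $G_t$. Suppose that

$$I(W_1,\dots,W_T;G_1,\dots,G_T\mid W_0)\le\ell m,\qquad 1\le\ell\le c(\log m)^{1/(T-1)}.$$

Then every fixed half-matching $w$ and every test $A$ determined by $W_0,\dots,W_T$ satisfy

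$$\bigl|\mathbb E\operatorname{adv}(A,G_T\cdots G_1w)\bigr|\le\varepsilon .$$

To deduce Theorem 3.1, we take many disjoint occurrences of one view and shuffle names among them. No fact of $E_t$ crosses the boundary of $P_t$, so one layer of the shuffle is invisible in round $t$.

To prove the lemma, we resample each invisible layer $s$ times. This produces $s^T$ instances whose messages carry only about $\ell s^{T-1}m$ nats in total. An induction on the layers shows that this is too little to verify them.

## 4 Rules-and-Facts Streams

### 4.1 Exact Recall at Vanishing Hallucination Rate

We now present facts one at a time during an interval $[0,\tau]$. Presentation times are independent across facts and independent of the names. We consider two schemes.

- In **shuffled epochs**, $\tau$ is an integer. Each fact of a fixed training set receives an independent uniform time in each of the $\tau$ unit intervals.
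- In **sampling**, each fact is presented according to a Poisson process with its own rate, which is at most one.

A streaming learner *stores $Rn$ nats* if its state between facts takes at most $e^{Rn}$ values. It may also consult its seed and the current time.

Fix a test set $Q\subseteq\mathcal K$ with $|Q|\ge n/\Delta$. The recall $\alpha$ is the probability of accepting a uniformly random test fact. The hallucination rate $\beta$ is the probability of accepting it after its tail is replaced by a uniformly random entity. The corrupted claim is false with probability $1-O(1/n)$.

An entity $y$ *influences* $x$ if some walk from $y$ to $x$, possibly empty, uses facts presented at increasing times. A claim is *linked* if some entity influences both its head and its tail. Let $p_n$ be the probability that a random test fact is linked.

**Theorem 4.1.** Fix $\Delta$, $|\mathcal R|$, $\tau$ and $\varepsilon\in(0,1)$.

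1. There is a constant $K$ such that, for every fixed $R$ and all sufficiently large $n$, every learner storing $Rn$ nats satisfies
$$\alpha\le p_n+\varepsilon+K\sqrt\beta .$$
2. There is a constant $R$ such that, for all sufficiently large $n$, some learner storing $Rn$ nats has $\alpha\ge p_n-\varepsilon$ and $\beta\le\varepsilon$.

For a sequence of such problems, let $\alpha_n(R,\beta_0)$ be the best recall with storage $Rn$ and hallucination rate at most $\beta_0$. Theorem 4.1 identifies the *reliable recall*:

$$\alpha^*:=\lim_{\beta_0\downarrow0}\ \sup_{R<\infty}\ \limsup_{n\to\infty}\alpha_n(R,\beta_0)=\limsup_{n\to\infty}p_n .$$

### 4.2 Exposure and Data Mixing

Consider the ring $V=\mathbb Z_n$. Its $j$-hop facts are $(x,r_j,x+j)$, and its rules are $r_i\circ r_j=r_{i+j}$. The one-hop facts are atomic. We test on the $k$-hop facts, for a fixed $k$.

**Corollary 4.2 (Learning curves).** Train on atomic facts only.

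1. After one shuffled epoch, $\alpha^*=2^{k-1}/k!$.
2. After sampling at rate one for time $\tau$, $\alpha^*=\mathbb P(\xi_1+\dots+\xi_k\le\tau)$. Here the $\xi_i$ are independent exponential variables, with rate $2$ for $i<k$ and rate $1$ for $i=k$.

Storing every observed fact instead gives recall $1$ and $(1-e^{-\tau})^k$, respectively, with no false claim accepted. A batch learner attains the same recalls with a final model of only $O(n\log(1/\beta))$ nats, by storing a hash of each derived tail.

Thus a small and accurate model exists, but a learner that stays small cannot reach it from the same data. Recall one half requires about $\log k$ exposures per fact with $O(\log n)$ nats per entity. It requires about $k/2$ exposures with bounded storage per entity.

**Corollary 4.3 (Data mixing).** Let $k=h^2+1$ and $\tau=3h$. Sample atomic facts at rate $1-a$ and $h$-hop facts at rate $a$. As $h\to\infty$,

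$$\alpha^*\to0\quad\text{for }a\in\{0,1\},\qquad\alpha^*\to1\quad\text{for }a=\tfrac12 .$$

A learner that stores every fact succeeds here at $a=0$. Composite facts therefore help a small learner even when the rules are known and the atomic facts already suffice. Xu et al. (2026) observe a similar preference of small models for intermediate mixtures. Their task is two-hop with unknown rules, so the corollary does not explain those measurements.

### 4.3 Budgeting Each Checkpoint Separately

One might hope to weaken our assumption to a bound on $I(W_t;S\mid W_0)$ for each $t$. The next result rules this out.

**Theorem 4.4.** Let $F$ map a seed and a training set of $N$ named facts to one of $q$ models. There is a learner that reads the training set twice, one fact at a time and in arbitrary orders, and ends with the model chosen by $F$. Each update uses only the seed, fresh randomness, the current state and the current fact. At every step $t$,

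$$I(W_t;\text{entire stream}\mid W_0)\le\log q .$$

On the ring, this learner has perfect $k$-hop recall after two epochs, with $O(n\log(1/\beta))$ nats of information in every checkpoint. Under bounded storage, the reliable recall after two epochs tends to zero as $k$ grows. The states in Theorem 4.4 are enormous random tables, so the theorem separates two notions of capacity and is not a practical method.

## 5 Conclusion and Limitations

Under a bounded trajectory budget, what a learner can recognize about a claim with a bounded past is governed by its view. The resulting obstruction is invisible to a budget on the final model, and it makes order, repetition and redundant data into resources.

The results are asymptotic, and the constants are large. We assume bounded degree, random names, a curriculum independent of the names, and a bounded number of rounds or a bounded duration. Hubs, adaptive data selection and claims with large pasts are not covered. For $T\ge3$, we do not know whether locality persists for all $R=o(\log n)$.

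# Appendix

## A Related Works

### A.1 Causality and Restricted Learners

Causal pasts and time-respecting paths are classical (Lamport, 1978; Kempe et al., 2002). They describe the expressive power of temporal graph networks (Souza et al., 2022), where locality is built into the architecture. Celentano et al. (2020) prove optimality of message passing among first-order methods. In Theorem 3.1, the only restriction on the learner is its information budget.

Chen et al. (2022) prove memory lower bounds for continual learning on constructed task families. Chiplunkar et al. (2021) obtain factorial lower bounds for exploring components in nearly random-order streams. Information in a training trajectory is also used to bound generalization (Pensia et al., 2018).

### A.2 Proof Techniques

Conditional resampling is the copy construction of Zhang and Yeung (1998). Eliminating one-way players by passing to many instances follows the spirit of Viola and Wigderson (2009). Gerencsér and Harangi (2017) show that labels of small entropy cannot be correlated along many freely independent words, which suggested our notion of opacity.

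Lemma B.1 uses pinning (Montanari, 2008; Raghavendra and Tan, 2012) and rejection sampling (Harsha et al., 2010). The tables in Theorem 4.4 resemble the one-time truth tables of Ishai et al. (2013). We prove the versions of these ideas that we need.

## B Omitted Proofs

For a tuple $X$ of $j$ permutation pairs, define its *deficiency* given $Y$ by

$$\operatorname{def}(X\mid Y)=2j\log m!-H(X\mid Y).$$

Deficiency is nonnegative and cannot decrease under further conditioning. Conditioning on a variable with $q$ values raises it by at most $\log q$. It satisfies the chain rule

$$\operatorname{def}(X,X'\mid Y)=\operatorname{def}(X\mid Y)+\operatorname{def}(X'\mid X,Y),$$

and is therefore superadditive.

A random family $\mathbf w=(w_i)_{i\in\mathcal I}$ of half-matchings is **$(D,\delta)$-opaque** if every fixed collection $\mathcal A$ of at most $e^{Dm}$ test families $(A_i)_{i\in\mathcal I}$ satisfies

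$$\mathbb E\max_{(A_i)\in\mathcal A}\ \operatorname{avg}_i\operatorname{adv}(A_i,w_i)\le\delta .$$

Opacity depends only on the law of $\mathbf w$. It bounds the advantage of any random member of $\mathcal A$, however that member is chosen.

### B.1 Removing One Layer

**Lemma B.1.** Let $\gamma\in(0,1)$, $C=11(20/\gamma)^4$ and $\kappa\ge1$. Suppose that $\mathbf w$ is $(D,\delta)$-opaque, with $D\ge C\kappa$ and $m\ge|\mathcal I|e^{C\kappa}$. Let $Y$ determine $\mathbf w$ and tests $(A_i)$. Let $G=(f,g)$ be a random permutation pair with $\operatorname{def}(G\mid Y)\le\kappa m$. Then

$$\mathbb E\operatorname{avg}_i\operatorname{adv}(A_i,Gw_i)\le2\delta+\gamma .$$

*Proof.* Put $\eta=\gamma/20$.

*Pinning.* Let $(X_j)$ list the $2m$ coordinates $f(y)$ and $g(y')$. Let $J$ contain each index independently with probability $\theta$, independently of everything else. Define

$$\varphi(\theta)=\mathbb E_J\bigl[|J|\log m-H(X_J\mid Y)\bigr].$$

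Differentiating this polynomial gives

$$\varphi'(\theta)=\sum_j\mathbb E_J\bigl[\log m-H(X_j\mid X_{J\setminus\{j\}},Y)\bigr]\ge0,$$

$$\varphi''(\theta)=\sum_{j\ne j'}\mathbb E_J\,I(X_j;X_{j'}\mid X_{J\setminus\{j,j'\}},Y)\ge0 .$$

We have $\varphi(0)=0$. Since $m!\ge(m/e)^m$, we also have $\varphi(1)\le(\kappa+2)m\le3\kappa m$. Convexity gives $\varphi'(1/2)\le6\kappa m$. Hence some $\theta\le\eta$ satisfies both $\varphi'(\theta)\le6\kappa m$ and $\varphi''(\theta)\le6\kappa m/\eta$.

Fix this $\theta$ and set $Y'=(Y,J,X_J)$. Let $\mu_j$ be the law of $X_j$ given $Y'$. We write $\mu_y$ for the law of $f(y)$ and $\nu_{y'}$ for that of $g(y')$. Then

$$\mathbb E\sum_{j\notin J}\mathrm{KL}(\mu_j\|\mathrm{Unif})\le6\kappa m,\qquad\sum_{j\ne j'}I(X_j;X_{j'}\mid Y')\le6\kappa m/\eta. \tag{1}$$

*Correlated pairs are rare on $\mathbf w$.* Call $(y,y')$ *bad* if the law of $(f(y),g(y'))$ given $Y'$ is at total variation distance more than $\eta$ from $\mu_y\otimes\nu_{y'}$. By Pinsker's inequality and (1), the expected number of bad pairs is at most $3\kappa m/\eta^3$.

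Fix a partition of $[m]^2$ into $N=\lceil6\kappa m/\eta^4\rceil$ cells, each with at most $2m^2/N$ elements. This is possible because $N\le C\kappa m\le m^2$. The union of the cells containing a bad pair has expected density at most $\eta$. It is one of $2^N\le e^{Dm}$ fixed sets.

By opacity, the expected fraction of bad pairs in $w_i$, averaged over $i$, is at most $\delta+\eta$. Therefore

$$\mathbb E\operatorname{avg}_i\frac{|A_i\cap Gw_i|}{m/2}\le\mathbb E\operatorname{avg}_i\operatorname{avg}_{(y,y')\in w_i}(\mu_y\otimes\nu_{y'})(A_i)+\delta+2\eta. \tag{2}$$

*Short labels.* Set $B=e^{4\kappa/\eta}$ and $M=\lceil B/\eta\rceil$. Draw $x_1,\dots,x_M$ independently and uniformly from $[m]$. For each $y$, accept index $l$ with probability $\min\{m\mu_y(x_l)/B,1\}$, using independent coins. Let $\lambda(y)$ be the first accepted index, or $1$ if there is none.

Let $\tilde\mu_y$ be the law of $x_{\lambda(y)}$ given $Y'$, and put $\rho=\sum_x\min\{\mu_y(x),B/m\}$. Each trial accepts with probability $\rho/B$. An accepted value has law $\min\{\mu_y,B/m\}/\rho$. Thus

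$$\mathrm{TV}(\tilde\mu_y,\mu_y)\le\max\{1-\rho,\ e^{-\rho/\eta}\}\le1-\rho+\eta,$$

where the last step uses convexity of the exponential. The negative part of $\log(m\mu_y(x))$ has mean at most $1$ under $\mu_y$. Markov's inequality therefore gives

$$1-\rho\le\mu_y\{x:m\mu_y(x)>B\}\le\frac{\mathrm{KL}(\mu_y\|\mathrm{Unif})+1}{\log B}.$$

Repeat the construction independently for $g$, with a codebook $z_1,\dots,z_M$ and labels $\lambda'(y')$. Bounding the distance by $1$ on pinned coordinates and using (1) elsewhere, we obtain

$$\mathbb E\sum_j\mathrm{TV}(\tilde\mu_j,\mu_j)\le2\eta m+\frac{6\kappa m+2m}{4\kappa/\eta}+2\eta m\le6\eta m. \tag{3}$$

*A cheap test for $\mathbf w$.* Define

$$\tilde A_i=\{(y,y'):(x_{\lambda(y)},z_{\lambda'(y')})\in A_i\}.$$

This family is specified by the two labelings and $|\mathcal I|$ Boolean tables of size $M\times M$. Since $\log M\le5\kappa/\eta$ and $|\mathcal I|M^2\le m$, it belongs to a fixed collection of size at most

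$$M^{2m}2^{|\mathcal I|M^2}\le e^{11\kappa m/\eta}\le e^{Dm}.$$

Its expected average advantage on $\mathbf w$ is therefore at most $\delta$.

Given $Y'$, the pair $(y,y')$ lies in $\tilde A_i$ with probability $(\tilde\mu_y\otimes\tilde\nu_{y'})(A_i)$. Each coordinate occurs at most once in $w_i$. By (3), the first term on the right of (2) is within $12\eta$ of $\mathbb E\operatorname{avg}_i|\tilde A_i\cap w_i|/(m/2)$.

Since $f$ and $g$ are permutations, $\operatorname{avg}_y\mu_y$ and $\operatorname{avg}_{y'}\nu_{y'}$ are uniform. By (3) again, the expected densities of $\tilde A_i$ and $A_i$ differ by at most $6\eta$. Adding the errors gives $2\delta+20\eta$. ∎

### B.2 Proof of Lemma 3.3

Replacing $A$ by its complement reverses the sign of the advantage, so it suffices to prove the upper bound. Set $\gamma=2^{-T}\varepsilon$, and take $C$ from Lemma B.1. Define

$$c_1=\gamma^2/8,\qquad c_{t+1}=\frac{c_t}{2C},\qquad\delta_t=(2^t-1)\gamma,\qquad s=\lceil2C\ell/c_T\rceil .$$

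Choose the constant $c$ in the lemma so small that $\log m\ge2s^{T-1}$. Let $\iota_t=I(W_t;G_1,\dots,G_T\mid W_0,\dots,W_{t-1})$, so that $\sum_t\iota_t\le\ell m$.

*An array of instances.* We construct stages $t=0,\dots,T$. Stage $t$ consists of two collections.

- The array $\mathbf G_t$ contains $s$ copies $G_j^1,\dots,G_j^s$ for each $j\le t$, and a single $G_j$ for each $j>t$.
- The messages $\mathbf W_t$ are $W_0$ and variables $W_j^{\mathbf i}$ for $1\le j\le t$ and $\mathbf i\in[s]^{j-1}$.

An index $\mathbf i\in[s]^t$ selects an *instance*. It consists of the copies $G_j^{i_j}$, the single pairs, $W_0$, and the messages indexed by prefixes of $\mathbf i$. We maintain the invariant that every instance has the law of $(G_1,\dots,G_T,W_0,\dots,W_t)$. Stage $0$ consists of the original pairs and seed.

To pass from stage $t-1$ to stage $t$, let $\mathbf G^-$ be $\mathbf G_{t-1}$ without $G_t$. First draw $W_t^{\mathbf i}$ by applying the $t$-th kernel to instance $\mathbf i$, independently for each $\mathbf i\in[s]^{t-1}$. Then replace $G_t$ by $s$ conditionally independent samples from its law given $(\mathbf G^-,\mathbf W_t)$.

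Each copy has the same joint law with $(\mathbf G^-,\mathbf W_t)$ as $G_t$ had, so the invariant is preserved. The kernel does not read $G_t$. Hence the sampling law is also the law of $G_t$ given $(\mathbf G^-,\mathbf W_{t-1})$.

*Information in the array.* Put $\Psi_t=\operatorname{def}(\mathbf G_t\mid\mathbf W_t)$. The chain rule gives

$$\Psi_t=\operatorname{def}(\mathbf G^-\mid\mathbf W_{t-1})+I(\mathbf G^-;\mathbf W_t\mid\mathbf W_{t-1})+s\operatorname{def}(G_t\mid\mathbf G^-,\mathbf W_{t-1}).$$

The middle term is at most the expected divergence of the new messages from any reference law that depends only on $\mathbf W_{t-1}$. Take the product, over instances, of the law of $W_t$ given that instance's earlier messages. The divergence is then a sum of $s^{t-1}$ terms, each with expectation $\iota_t$ by the invariant.

Thus $\Psi_t\le s\Psi_{t-1}+s^{t-1}\iota_t$. Since $\Psi_0=0$,

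$$\Psi_t\le\ell s^{t-1}m. \tag{4}$$

Now let $\mathbf w_t=(G_t^{i_t}\cdots G_1^{i_1}w)_{\mathbf i\in[s]^t}$. We show by induction that $\mathbf w_t$ is $(c_ts^t,\delta_t)$-opaque for $1\le t\le T-1$.

*Base case.* The original $G_1$ is independent of the other pairs, $W_0$ and $W_1$. Its copies are therefore independent and uniform.

Fix a test $A$. Expose one at a time the $m$ permutation values that determine $G_1^iw$. A transposition changes $|A\cap G_1^iw|$ by at most $2$, so each martingale increment lies in an interval of length $2$. By Hoeffding's lemma, $\operatorname{adv}(A,G_1^iw)$ is centered and sub-Gaussian with variance proxy $4/m$.

The average over $s$ copies has variance proxy $4/(ms)$. The expected maximum over $e^{Dm}$ test families is thus at most $\sqrt{8D/s}$. This equals $\delta_1$ for $D=c_1s$.

*Inductive step.* Suppose that $\mathbf w_t$ is $(c_ts^t,\delta_t)$-opaque, where $t\le T-1$. Put

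$$\kappa_t=\ell s^{t-1}+c_{t+1}s^t .$$

Our choices ensure that $\kappa_t\ge1$, $C\kappa_t\le c_ts^t$ and $m\ge s^te^{C\kappa_t}$. So Lemma B.1 applies to $\mathbf w_t$ with $\kappa=\kappa_t$.

Take any collection of at most $\exp(c_{t+1}s^{t+1}m)$ test families for $\mathbf w_{t+1}$, and let $A^*$ be its maximizing member. By superadditivity and (4),

$$\operatorname{avg}_{i\in[s]}\operatorname{def}(G_{t+1}^i\mid\mathbf w_t,A^*)\le\frac{\Psi_{t+1}+c_{t+1}s^{t+1}m}{s}\le\kappa_tm .$$

Draw $i$ uniformly and independently. Apply Lemma B.1 with $G=G_{t+1}^i$, $Y=(\mathbf w_t,A^*,i)$ and the tests $A^*_{(\mathbf i,i)}$. The expected maximum is at most $2\delta_t+\gamma=\delta_{t+1}$, which completes the induction.

*Conclusion.* Apply Lemma B.1 once more to $\mathbf w_{T-1}$. Use $G=G_T^i$ with $i$ uniform, $Y=(\mathbf w_{T-1},\mathbf W_T,i)$, and the tests computed from each instance's messages. By (4),

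$$\operatorname{def}(G\mid Y)\le\Psi_T/s\le\kappa_{T-1}m .$$

The expected advantage, averaged over all instances, is at most $\delta_T\le\varepsilon$. Every instance has the original law, so the lemma follows. ∎

### B.3 Proof of Theorem 3.1

Fix a relation $r$ and a view of size at most $L$.

*Comparing disjoint occurrences.* Suppose that $(u_j,v_j)$, $j\in[m]$, have this view and that the sets $P_1(\{u_j,v_j\})$ are pairwise disjoint. Assume that $m$ is even and at least a fixed positive multiple of $n$. We claim that, for small $c$ and large $n$, the averages of $\operatorname{acc}(u_j,r,v_j)$ over any two halves of $[m]$ differ by at most $2\varepsilon/3$.

Call the entities of the common view *roles*. Write $e(j,\zeta)$ for the entity with role $\zeta$ in occurrence $j$. There are two cases.

- If the head and tail have disjoint pasts, let $U_t$ and $U'_t$ be the role sets of $P_t(u_j)$ and $P_t(v_j)$.
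- Otherwise, let $U_t$ be the role set of $P_t(\{u_j,v_j\})$, and let $U'_t$ be empty.

In both cases the sets decrease with $t$ and do not depend on $j$.

Draw a uniform naming $\sigma_0$ and independent uniform pairs $G_t=(f_t,g_t)$. For $\zeta\in U_1$, let $d$ be the largest $t\le T$ with $\zeta\in U_t$, and set

$$\sigma(e(j,\zeta))=\sigma_0\bigl(e(f_d\cdots f_1(j),\zeta)\bigr).$$

Treat $U'_1$ in the same way using the $g_t$. On all other entities, let $\sigma=\sigma_0$. The resulting naming $\sigma$ is uniform.

We check that $S_t$ can be computed without $G_t$. No fact of $E_t$ crosses the boundary of an occurrence of $U_t$ or $U'_t$. The facts inside the occurrences of $U_t$ have the same pattern for every $j$, and all their roles have $d\ge t$. After reindexing by $j'=f_t\cdots f_1(j)$, their named multiset depends only on $\sigma_0$ and $f_{t+1},\dots,f_T$. The same argument applies to $U'_t$. The names in all remaining facts depend only on $\sigma_0$ and $G_1,\dots,G_{t-1}$.

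The learner is therefore a protocol as in Lemma 3.3, with seed $(W_0,\sigma_0)$. Its information is at most

$$I(W_1,\dots,W_T;G_1,\dots,G_T,\sigma_0\mid W_0)=I(W_1,\dots,W_T;S\mid W_0)\le Rn .$$

For small $c$ and large $n$, the lemma applies with accuracy $\varepsilon/3$ and $\ell=\max\{1,Rn/m\}$.

In the first case, let $A$ contain $(x,z)$ when $(\sigma_0(u_x),r,\sigma_0(v_z))$ is accepted. In the second, let it contain $(x,z)$ when $(\sigma_0(u_x),r,\sigma_0(v_x))$ is accepted.

For a half $H\subset[m]$, take $w=\{(j,j):j\in H\}$. The fraction of $G_T\cdots G_1w$ in $A$ is exactly the fraction of accepted claims with $j\in H$. Its expectation is within $\varepsilon/3$ of $\mathbb E|A|/m^2$, which does not depend on $H$. This proves the claim.

*Constructing $\psi$ and $V_0$.* Let $K_0$ bound the number of choices of relation and view. Put $N=\lceil\varepsilon n/(8K_0)\rceil$ and $b=(\Delta+1)^{2L}$. Call a set of pairs *large* if it contains $N$ pairs that share no entity. If a set is not large, a maximal disjoint subfamily supplies fewer than $2N$ entities that meet all its pairs.

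Among pairs with the fixed view, the sets $\{\operatorname{acc}\ge\theta\}$ and $\{\operatorname{acc}\le\theta-\varepsilon\}$ cannot both be large. Otherwise, take $N$ disjoint pairs from each. The past of any one pair intersects the pasts of at most $2b$ members of either family. A greedy choice therefore gives $\lfloor N/(4b)\rfloor$ pairs from each family, with all pasts disjoint. This contradicts the claim.

If the set of all pairs with this view is not large, cover it by fewer than $2N$ entities and set $\psi=0$. Otherwise, let $\psi$ be the largest $\theta$ for which $\{\operatorname{acc}\ge\theta\}$ is large. Neither $\{\operatorname{acc}>\psi\}$ nor $\{\operatorname{acc}\le\psi-\varepsilon\}$ is large, so fewer than $4N$ entities cover both.

Let $V_0$ be the union of these covers over all relations and views. Then $|V_0|\le4NK_0\le\varepsilon n$ for large $n$. ∎

### B.4 Proof of Proposition 3.2

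Put a uniformly random hash function $[n]\to[q]$ in the seed. Each name keeps a record, initially empty, which is a multiset of time-stamped facts with hashed endpoints.

In round $t$, all entities in a component of the batch receive the union of their records, together with that component's hashed facts. Unions take maximum multiplicities. A record with more than $L$ entries becomes an overflow symbol, which absorbs any later union. A record takes a bounded number of values, so the budget is bounded in terms of $T$, $L$, $|\mathcal R|$ and $q$.

Suppose that the view of $(u,v)$ has size at most $L$. With probability at least $1-(L+2)^2/q$, the hash is injective on its entities. Induction on the rounds then shows that the union of the two final records is the hashed view.

The learner accepts with probability $\psi$ evaluated at this view, using coins from the seed. Take $q\ge(L+2)^2/\varepsilon$. ∎

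### B.5 Proof of Theorem 4.1

*From streams to batches.* In both schemes, the joint intensity of presenting specified facts at specified distinct times is at most one. Hence the expected number of increasing-time walks of length $j$ ending at a given entity is at most

$$(\Delta\tau)^j/j!. \tag{5}$$

Fix a test fact. By (5), we can choose $j$ so that, with probability at least $1-\varepsilon/8$, all influencers of its endpoints lie at distance less than $j$ from them. Only a bounded number $F$ of facts touch the two balls of radius $j$.

Divide $[0,\tau]$ into $T\ge2$ equal blocks, refining the epochs if there are any. In expectation, these $F$ facts have at most $F\tau$ presentations, and at most $F^2\tau^2/T$ pairs of presentations share a block.

We can thus choose $L$ and $T$ so that the following event has probability at least $1-\varepsilon/4$: the influencers lie in the two balls, and the $F$ facts have at most $L$ presentations, all in distinct blocks. On this event, the batch past of each endpoint equals its set of influencers, and the view has size at most $L$.

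*Upper bound.* Condition on the unnamed batches. Within each block, the presentation times are independent and uniform, so a batch learner can simulate them. The streaming learner thereby becomes a batch learner with budget $TR$.

Apply Theorem 3.1 with accuracy $\eta=\varepsilon/(4(\Delta^2+2))$. At most a fraction $\eta\Delta^2$ of test facts have an endpoint in $V_0$. Among the others, consider those whose endpoints have disjoint pasts and whose view has size at most $L$. Group them by relation and view into at most $K_0$ classes. Let class $i$ contain a fraction $x_i$ of $Q$ and have value $\psi_i$.

Class $i$ has at least $x_in/\Delta^2$ distinct tails. Take a fact in the class and replace its tail by any of these tails at distance more than $2L$ from the head. The new pair has the same view, namely the disjoint union of the same head view and tail view. Thus the conditional hallucination rate $\beta'$ satisfies

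$$\beta'\ge\Delta^{-2}\sum_ix_i^2(\psi_i-\eta)_+-O(1/n).$$

By Cauchy–Schwarz, these classes contribute at most

$$\sum_ix_i(\psi_i+\eta)\le2\eta+\Delta\sqrt{K_0\bigl(\beta'+O(1/n)\bigr)}$$

to the conditional recall. Average over the batches and use concavity of the square root. The remaining test facts contribute at most $p_n+\varepsilon/4+\eta\Delta^2$. This proves part 1 with $K=\Delta\sqrt{K_0}$.

*Lower bound.* Each entity stores the set of hashes in $[q]$ of its influencers so far, starting with its own. When a fact arrives, both endpoints receive the union of their sets. A set with more than $L+1$ elements becomes an absorbing overflow symbol. A claim is accepted if neither set has overflowed and the two sets intersect.

A linked test fact is accepted on the event above, so $\alpha\ge p_n-\varepsilon$.

A random tail lies within any fixed distance of the head with probability $O(1/n)$. By (5), a corrupted claim is therefore linked with probability $o(1)$. For an unlinked claim, the two hash sets are independent given the stream, and each is uniform given its size. The claim is accepted with probability at most $(L+1)^2/q$. Taking $q\ge2(L+1)^2/\varepsilon$ proves part 2. ∎

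### B.6 Proofs of Corollaries 4.2 and 4.3

By Theorem 4.1, it suffices to compute $\lim p_n$. By (5), walks of length proportional to $n$ have vanishing probability, so we may work on $\mathbb Z$.

With atomic facts only, the influencers of an entity form an interval around it. The claim from $0$ to $k$ is therefore linked exactly when some $y\in\{0,\dots,k\}$ influences both ends.

In one epoch, this means that the times of the $k$ intervening facts first decrease and then increase, where either part may be empty. Such an order is specified by choosing which of the $k-1$ non-minimal times lie to the left of the minimum. This gives $2^{k-1}$ of the $k!$ orders.

Under sampling, run time backward from $\tau$. The gap between the two intervals starts at $k$. It decreases by one at rate $2$ while it is at least $2$, and at rate $1$ when it equals $1$. This proves Corollary 4.2.

For Corollary 4.3, first let $a=0$. The time to close the gap has mean $(k+1)/2$ and variance $(k+3)/4$. Since $k=h^2+1$, Chebyshev's inequality shows that it exceeds $3h$ with probability tending to one.

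For $a=1$, influence preserves residues modulo $h$. Since $k\equiv1\pmod h$, the claim is not linked when $h\ge2$.

For $a=1/2$, fix a path from head to tail consisting of $h$ composite facts and one atomic fact. Traversing it backward from time $\tau$ takes a sum of $h+1$ independent exponential times with mean $2$. This sum is at most $3h$ with probability tending to one, and in that event the head influences the tail. ∎

### B.7 Proof of Theorem 4.4

Identify the models with $\mathbb Z_q$, and extend $F$ arbitrarily to all multisets of $N$ named claims. The state is a table with entries in $\mathbb Z_q$, indexed by the multisets of a given size.

We maintain the following invariant. Given the seed and the entire stream, one *planted* entry has a fixed value, and all other entries are independent and uniform.

Initially the table has a single entry, with index $\varnothing$ and value $0$.

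In the first epoch, on reading a fact $z$, move the entry at each index $X$ to index $X+\{z\}$. Fill all other entries of the new table with fresh uniform values. The map on indices is injective, so the invariant holds. The planted entry has value $0$, and its index is the multiset read so far.

At the end of the first epoch, add $F(W_0,X)$ to the entry at every index $X$. The invariant is preserved, and the planted value is now the desired model.

In the second epoch, on reading $z$, let the new entry at $X$ be the old entry at $X+\{z\}$. The invariant again holds, and the planted index is the multiset still to be read in this epoch. At the end, only the planted entry remains.

At every step, the conditional law of the table is uniform on a $1/q$ fraction of all tables of that shape. Its divergence from the uniform law is $\log q$, which bounds the mutual information. ∎
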